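\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C\arabic{condition}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dTV}{\delta_{\mathrm{TV}}}
\newcommand{\dW}{\delta_{\mathrm{W}}}

\title{\bf Random effects sufficient dimension reduction with cluster-specific covariances: a sharp logarithmic threshold for approximate identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random effects sufficient dimension reduction gives each cluster its own central subspace and pools the clusters to learn how these subspaces are distributed. The existing inverse regression model does so through a parametric random effects law and an error covariance matrix shared by all clusters. We determine how much can be learned when both assumptions are removed. We study the Gaussian principal fitted components model with $p$ predictors, in which the intercept, coefficients and error covariance of a cluster have an arbitrary joint law, except that the structural dimension is at most $d$ and the covariances vary by at most a factor $\kappa>1$. Exact identification of the law of the central subspace throughout this class needs clusters of size proportional to $p$. Approximate identification has a sharp threshold that is exponentially smaller. Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and fix $\kappa$, $d$ and the number of basis functions. As $p\to\infty$, the worst-case identification error in total variation falls from one to zero at cluster size $\log p/\log(1/\rho)$, within a window of width $O(\log\log p)$. In Wasserstein distance, the worst-case error over all $p$ for clusters of size $m$ is $\rho^{m/(2d)}$, up to a factor of order $m$. A cluster size free of $p$ and $\kappa$ identifies the support of the law, and identifies the law itself when it is carried by a set of bounded Hausdorff dimension. On compact parameter spaces, these results yield asymptotic guarantees for predicting cluster-specific subspaces by nonparametric maximum likelihood.
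\end{abstract}

\section{Introduction}\label{sec:intro}

Sufficient dimension reduction (SDR) replaces a vector of $p$ predictors by its projection onto the central subspace, the smallest subspace that preserves the conditional law of the response. Inverse regression has been a main route to this subspace since \citet{li}. Its likelihood-based form, the principal fitted components (PFC) model of \citet{cf}, regresses the predictors on $r$ basis functions of the response. If that regression has coefficient matrix $B$ and Gaussian errors with covariance $\Delta$, the central subspace is the column space of $\Delta^{-1}B$.

For independent clustered data, \citet{nh} proposed to treat the central subspace of each cluster as a random effect. Their random effects PFC (RPFC) model borrows strength through two assumptions. The column space of $B$ follows a parametric law on the Grassmann manifold, and $\Delta$ is the same in every cluster. They report that fitting became unstable when $\Delta$ and the remaining coefficients were allowed to vary, and their consistency theory takes identifiability as a regularity condition. Yet countries, hospitals or patients have little reason to share a covariance matrix, and any variation in $\Delta$ is passed on to the central subspace.

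Once $\Delta$ is cluster-specific, it is not clear that strength can be borrowed at all. The target involves the inverse of a $p\times p$ matrix about which a cluster of size $m<p$ provides only a singular estimate, and this matrix may depend on $B$ in any way. The same obstacle is familiar from panels with correlated random coefficients, where the standard results need at least as many observations per unit as coefficients \citep{ch,ab,gp}. \citet{bp} allow fewer observations, but assume that the moments of the coefficients do not depend on the regressors, or depend on them in a restricted way. General results for grouped samples need a group size of $2K-1$ for a mixture of $K$ components \citep{vs}, and so do not cover continuous heterogeneity.

In this article, we find the cluster size that is needed. We retain independent Gaussian errors and a full-rank design. We assume that the structural dimension is at most $d$ and that the error covariances vary between clusters by at most a factor $\kappa$, and otherwise leave the random effects law free. Write $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For fixed $\kappa$, $r$ and $d$, our main result is that
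\[
m_*=\frac{\log p}{\log(1/\rho)}\le\frac{\sqrt\kappa}{2}\log p
\]
is a sharp threshold as $p\to\infty$. Slightly above $m_*$, the law of the data determines the probability of every event concerning the central subspace up to a vanishing error. Slightly below $m_*$, two populations can generate exactly the same law of the data while their central subspaces have nearly mutually singular laws. If the error is instead measured by how far the subspaces must be moved, the dependence on $p$ disappears, and we obtain the exact exponential rate in $m$ for the worst case over $p$. We also give cases of exact identification from small clusters, and consequences for the prediction error whose study was proposed by \citet{nh}. All results concern infinitely many clusters or the limit as their number grows. We give no rates in the number of clusters.

The number $\rho$ is the classical convergence factor of the Chebyshev and conjugate gradient iterations. Replacing an inverse covariance matrix by a polynomial is an established idea, both in SDR \citep{clc} and in estimation from fewer observations than predictors \citep{kv}, and our Wasserstein upper bound builds on it. The order $\sqrt\kappa\log p$ appears in the query lower bound of \citet{chewi} for sampling a Gaussian vector; see \citet{dem} and \citet{zs} for related recent bounds. The low-rank structure that we find in a small cluster resembles the one used for quantum query lower bounds by \citet{aug} and \citet{childs}. These works do not treat the identification of a mixing law, and to our knowledge the threshold above is new. It rests on two arguments. The first shows that the law of the central subspace is identified exactly after weighting by certain determinants, which can be made nearly constant. The second produces exactly equivalent populations by randomizing the multiplicities of the eigenvalues of $\Delta$.

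Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the main bounds. Section~\ref{sec:exact} treats exact identification, Section~\ref{sec:pred} treats estimation and prediction, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Materials.

\section{Principal fitted components with cluster-specific covariances}\label{sec:model}

Let $y_{ij}$ and $X_{ij}\in\R^p$ be the response and predictors for observation $j=1,\ldots,m$ in cluster $i$. Given a known basis $f$ with values in $\R^r$, we assume that
\begin{equation}\label{eq:model}
X_{ij}=\mu_i+B_if(y_{ij})+\Delta_i^{1/2}\varepsilon_{ij},\qquad
\varepsilon_{ij}\overset{iid}{\sim}N_p(0,I),\qquad
(\mu_i,B_i,\Delta_i)\overset{iid}{\sim}\Pi .
\end{equation}
Here $B_i\in\R^{p\times r}$, the matrix $\Delta_i$ is positive definite, and the $\varepsilon_{ij}$ are independent of the random effects. Write $[A]$ for the column space of $A$. The central subspace of cluster $i$ is $S_i=[\Delta_i^{-1}B_i]$ \citep{cf}, and our target is its law $Q$. The RPFC model has $\Delta_i=\Delta$ and $B_i=\Gamma_iC$, with a parametric law for $\Gamma_i$. We drop the index $i$ when discussing a generic cluster.

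As usual in inverse regression, we condition on the responses. Let $F$ be the $m\times r$ design matrix with rows $f(y_j)^\top$, and fix $1\le d\le\min(r,p)$ and $\kappa>1$.

\begin{condition}\label{c1}
The matrix $(1_m,F)$ has rank $r+1$.
\end{condition}

\begin{condition}\label{c2}
There is a nonrandom positive definite $\Delta_0$ such that, $\Pi$-almost surely, $\rank B\le d$ and $\Delta_0\preceq\Delta\preceq\kappa\Delta_0$.
\end{condition}

Condition~\ref{c2} lets the structural dimension differ between clusters and allows any dependence among $\mu$, $B$ and $\Delta$. The constant $\kappa$ measures heterogeneity between clusters; the matrix $\Delta_0$ may be unknown and ill conditioned. We work in the coordinates $\Delta_0^{-1/2}X$, so that $\Delta_0=I$. This choice affects only statements involving distances between subspaces.

We call $\Pi$ and $\Pi'$ \emph{equivalent} if they give $(X_1,\ldots,X_m)$ the same law. No number of clusters can distinguish equivalent populations. Let $Q'$ be the law of $S$ under $\Pi'$, and let $P_S$ be the orthogonal projection onto $S$. We use the distances
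\[
\mathrm{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|,\qquad
\mathrm W(Q,Q')=\inf E\|P_S-P_{S'}\|_F,
\]
where the infimum is over couplings of $S\sim Q$ and $S'\sim Q'$. The \emph{identification errors} $\dTV$ and $\dW$ are the suprema of these distances over all $\Pi$ satisfying Condition~\ref{c2} and all $\Pi'$ equivalent to $\Pi$. We place no condition on $\Pi'$ beyond \eqref{eq:model}.

Our starting point is that a small cluster reveals the law of each low-dimensional compression of $\Delta$.

\begin{lemma}\label{lem:red}
Assume Condition~\ref{c1} and $k=m-2r-1\ge1$. If $\Pi$ and $\Pi'$ are equivalent, then $(B,V^\top\Delta V)$ has the same law under both, for every fixed $V\in\R^{p\times k}$. In particular, if $\Pi$ satisfies Condition~\ref{c2}, then so does $\Pi'$, with the same $d$, $\kappa$ and $\Delta_0$.
\end{lemma}

When $k\ge p$, the lemma identifies the law of $(B,\Delta)$ and hence $Q$. Our interest is in $k$ much smaller than $p$.

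\section{Identification theory}\label{sec:main}

Throughout this section, put
\begin{equation}\label{eq:DM}
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad D=m+2d,\qquad M=\Big\lfloor\frac p{4D}\Big\rfloor-2d .
\end{equation}

\subsection{A sharp threshold in total variation}

\begin{theorem}\label{thm:tv}
Assume Condition~\ref{c1}.
\begin{enumerate}
\item[(a)] If $m\ge2r+2d+1$, then
\[
\dTV\le 2p\,(1+m\sqrt\kappa)^{2d-1}\rho^{\,m-2r-2d}.
\]
\item[(b)] If $M\ge1$, then
\[
\dTV\ge\frac{M\rho^D}{2+M\rho^D}.
\]
\end{enumerate}
\end{theorem}

For fixed $\kappa$, $r$ and $d$, both bounds are governed by $p\rho^m$, up to powers of $m$. This locates the threshold together with its constant.

\begin{corollary}\label{cor:cut}
Fix $\kappa$, $r$ and $d$, and let $p\to\infty$ along any sequence of designs satisfying Condition~\ref{c1}. Then
\[
\dTV\to0\ \text{ if }\ m\ge\frac{\log p+2d\log\log p}{\log(1/\rho)},
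\qquad
\dTV\to1\ \text{ if }\ m\le\frac{\log p-2d\log\log p}{\log(1/\rho)}.
\]
\end{corollary}

For example, take $r=d=1$, $\kappa=4$ and $p=1000$. Part (a) gives $\dTV<0.05$ with $m=17$. Fitting PFC to each cluster separately needs $m\ge1002$ for the residual covariance matrix to be invertible. On the other hand, part (b) shows that $\dTV>0$ whenever $p\ge4(2d+1)(m+2d)$. Thus, for fixed $d$, exact identification throughout the class needs $m$ of order $p$.

The upper bound comes from the following exact identity.

\begin{proposition}\label{prop:w}
Assume Conditions~\ref{c1} and~\ref{c2}, and let $\Pi'$ be equivalent to $\Pi$. Let $H$ be a real polynomial of degree at most $m-2r-1$ that is divisible by $x^{2d}$ and positive on $[1,\kappa]$. Then, for every bounded measurable $\varphi$,
\[
E_\Pi\big[\varphi(S)\{\det H(\Delta)\}^{-1/2}\big]
=E_{\Pi'}\big[\varphi(S)\{\det H(\Delta)\}^{-1/2}\big].
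\]
\end{proposition}

To see why such an identity is plausible, note that solving $\Delta\beta=b$ may take many products with $\Delta$, whereas checking a candidate $\beta$ takes one. Integrating the check over all candidates gives the law of the solution, weighted by the Jacobian $1/\det\Delta$, as in the Kac--Rice formula. The remaining observations can be spent on cancelling this Jacobian. We can choose $H$ within roughly $\rho^m$ of one on $[1,\kappa]$, and the $p$ eigenvalues of $\Delta$ then leave an error of roughly $p\rho^m$. Theorem~\ref{thm:tv}(b) shows that this accumulation over eigenvalues cannot be avoided.

\subsection{A dimension-free rate in Wasserstein distance}

Total variation registers arbitrarily small displacements of a subspace. The next result measures the size of the displacements.

\begin{theorem}\label{thm:w}
Assume Condition~\ref{c1}.
\begin{enumerate}
\item[(a)] If $m\ge2r+2d+1$, then $\dW\le4\sqrt{2d}\,\rho^{(m-2r)/(2d)}$ for every $p$.
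\item[(b)] If $M\ge1$, then for a constant $c_d>0$ depending only on $d$,
\[
\dW\ge\frac{c_d}{\kappa D}\,\rho^D\,\{\min(M,\rho^{-D})\}^{1-1/(2d)} .
\]
\end{enumerate}
Consequently, for $m\ge2r+2d+1$ and positive constants $c,C$ depending only on $\kappa$, $r$ and $d$,
\[
c\,m^{-1}\rho^{m/(2d)}\le\sup_p\dW\le C\rho^{m/(2d)} .
\]
\end{theorem}

The cluster size that is necessary and sufficient for Wasserstein accuracy $\epsilon$ in all dimensions is therefore $\{2d+o(1)\}\log(1/\epsilon)/\log(1/\rho)$ as $\epsilon\to0$. The proof of (a) shows that every $2d$ observations identify the law of one more step of the Chebyshev iteration for the central subspace. By (b), no other use of the data gives a better exponent uniformly in $p$.

Both upper bounds extend to random responses that depend on the random effects. If Conditions~\ref{c1} and~\ref{c2} hold conditionally on almost every response vector, with a common $\Delta_0$, we may apply the bounds conditionally and average. An example is the regression $y_{ij}=\alpha_i+\beta_i^\top X_{ij}+e_{ij}$, where the pairs $(X_{ij},y_{ij})$ are drawn independently from a nondegenerate cluster-specific Gaussian law. This is \eqref{eq:model} with $f(y)=y$ and $S_i=[\beta_i]$. If the within-cluster covariances of $X$ given $y$ satisfy Condition~\ref{c2}, the bounds apply to the law of $[\beta_i]$, however $\beta_i$ is related to the distribution of the regressors.

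\section{Exact identification from small clusters}\label{sec:exact}

Several features of $Q$ are identified exactly at cluster sizes that depend on neither $p$ nor $\kappa$.

\begin{theorem}\label{thm:exact}
Assume Conditions~\ref{c1} and~\ref{c2} and $m\ge2r+2d+1$, and let $\Pi'$ be equivalent to $\Pi$.
\begin{enumerate}
\item[(a)] The laws $Q$ and $Q'$ are mutually absolutely continuous. In particular, they have the same support.
\item[(b)] If $\det\Delta$ is independent of $S$ under both $\Pi$ and $\Pi'$, then $Q'=Q$.
\item[(c)] Suppose $Q$ is concentrated on a Borel set whose $J$-dimensional Hausdorff measure is zero, where $J\ge1$ is an integer. If also $m\ge2r+2J+1$, then $Q'=Q$.
\end{enumerate}
\end{theorem}

Part (a) covers every hypothesis stating that a property holds in almost all clusters, for instance that the clusters share one central subspace or that a given predictor is never needed. In part (c), neither the set nor its geometry has to be known, and nothing is assumed about $Q'$. With $r=d=1$, five observations per cluster identify any discrete law $Q$, however many atoms it has.

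\section{Estimation and prediction}\label{sec:pred}

We now consider $n$ clusters with a common design of size $m_1+m$, whose last $m$ rows satisfy Condition~\ref{c1}. Let $Z$ denote the first $m_1$ predictor vectors in a new cluster. A rule $a(Z)$ with values in the Grassmann manifold $\Gr(p,d)$ has prediction risk
\[
\mathcal R(\Pi,a)=E_\Pi\|P_{a(Z)}-P_S\|_F .
\]

\begin{condition}\label{c3}
The law $\Pi$ is supported on a known compact set $\Xi$, on which $\rank B=d$ and $\Delta$ is positive definite.
\end{condition}

Let $\widehat\Pi_n$ maximize the likelihood of the $n$ complete clusters over all laws on $\Xi$, as in \citet{kw}. Let $\widehat Q_n$ be the corresponding law of $S$, and let $\widehat a_n$ be a Bayes rule under $\widehat\Pi_n$.

\begin{corollary}\label{cor:pred}
Assume Conditions~\ref{c1}--\ref{c3} and $m\ge2r+2d+1$, and put $\epsilon_m=4\sqrt{2d}\,\rho^{(m-2r)/(2d)}$. With $p$, $m_1$ and $m$ fixed, almost surely
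\[
\limsup_{n\to\infty}\mathrm W(\widehat Q_n,Q)\le\epsilon_m,\qquad
\limsup_{n\to\infty}\mathcal R(\Pi,\widehat a_n)\le\inf_a\mathcal R(\Pi,a)+2\epsilon_m .
\]
\end{corollary}

Thus an oracle who knows $\Pi$ and predicts from $m_1$ observations can be matched to within $\epsilon$ in the limit, provided the training clusters contain $2r+O\{d\sqrt\kappa\log(d/\epsilon)\}$ further observations. This number does not depend on $p$ or $m_1$.

\section{Discussion}\label{sec:disc}

Neither a common error covariance nor a parametric random effects law is needed for pooling to be informative about central subspaces. With Gaussian errors and bounded variation in the covariances, clusters of logarithmic size determine the law of the subspaces up to a small total variation error, and in the worst case smaller clusters do not.

Several questions remain. The number of clusters needed to approach these limits may be very large, since the problem contains a deconvolution, and we have not studied the computation of $\widehat\Pi_n$. Our upper bounds use normality and independence within clusters, so serially dependent errors and binary predictors need other arguments. The Wasserstein exponent is sharp in the worst case over $p$, but we have not matched Theorem~\ref{thm:w}(b) at every intermediate dimension. Finally, Corollary~\ref{cor:pred} compares with an oracle that uses $m_1$ observations. We do not know how closely one can approach an oracle that uses all $m_1+m$.

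\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\textbf{\Large Supplementary Materials}\end{center}

\section{Background on Chebyshev polynomials}\label{s:cheb}

Let $\vartheta=\log(1/\rho)$, so that $\cosh\vartheta=(\kappa+1)/(\kappa-1)$ and $\sinh\vartheta=2\sqrt\kappa/(\kappa-1)$. With $\mathcal C_L$ the Chebyshev polynomial of the first kind of degree $L\ge1$, define
\[
T_L(x)=\mathcal C_L\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/\cosh(L\vartheta).
\]
Then $T_L(0)=1$, the zeros $x_1,\ldots,x_L$ of $T_L$ lie in $[1,\kappa]$, and
\begin{equation}\label{eq:cheb}
\sup_{[1,\kappa]}|T_L|\le2\rho^L,\qquad
\sum_{l=1}^Lx_l^{-1}=-T_L'(0)=\frac{L\tanh(L\vartheta)}{\sqrt\kappa}\le\frac L{\sqrt\kappa}.
\end{equation}

For $j=0,\ldots,D$, let $\lambda_j=\{\kappa+1-(\kappa-1)\cos(j\pi/D)\}/2$, an increasing sequence in $[1,\kappa]$, and let $\ell_j=\prod_{l\ne j}\lambda_l/(\lambda_l-\lambda_j)$. For every polynomial $h$ of degree at most $D$,
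\begin{equation}\label{eq:lag}
\sum_j\ell_jh(\lambda_j)=h(0),\qquad
\sum_j\ell_j=1,\qquad
\sum_j|\ell_j|=\cosh(D\vartheta)\le\rho^{-D}.
\end{equation}
The first identity is Lagrange's formula, and the second is the case $h=1$. The third is the case $h=T_D$, because $\ell_j$ has sign $(-1)^j$ and $T_D(\lambda_j)=(-1)^j/\cosh(D\vartheta)$.

\section{Proofs and derivations}

We write $\mathrm i=\sqrt{-1}$. Two laws of a random symmetric matrix $\Delta$ are called \emph{$k$-equivalent} if $V^\top\Delta V$ has the same law under both for every $V\in\R^{p\times k}$. When $\rank B\le d$, let $\Gamma=\Gamma(B)\in\R^{p\times d}$ be a measurable choice with $[\Gamma]=[B]$, for example the first maximal independent set of columns of $B$, padded with zeros. Then $S=[\Delta^{-1}\Gamma]$.

\subsection{Proof of Lemma~\ref{lem:red}}

Let $X=(X_1,\ldots,X_m)$. By Condition~\ref{c1}, there is $C\in\R^{m\times r}$ with columns in $[(1_m,F)]$ such that $1_m^\top C=0$ and $F^\top C=I_r$. Let the $m-r-1=r+k$ columns of $N$ be an orthonormal basis of $[(1_m,F)]^\perp$. Given the random effects, $XC$ is Gaussian with mean $B$, and $XN$ is independent of it with independent $N_p(0,\Delta)$ columns.

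Fix $T\in\R^{p\times r}$ and $V\in\R^{p\times k}$. Put $Y=(T,V)^\top\Delta(T,V)$, with diagonal blocks $Y_{11}=T^\top\Delta T$ and $Y_{22}=V^\top\Delta V$. For any square matrix $A$ of order $r+k$,
\begin{align*}
&E\exp\big[\mathrm i\tr(T^\top XC)+\mathrm i\tr\{A^\top(T,V)^\top XN\}\big]\\
&\qquad=E\exp\big\{\mathrm i\tr(T^\top B)-\tfrac12\tr(Y_{11}C^\top C)-\tfrac12\tr(YAA^\top)\big\}.
\end{align*}
The left side is the same under $\Pi$ and $\Pi'$. As a function of $AA^\top/2$, the right side is the Laplace transform of a finite complex measure on the positive semidefinite cone, and so determines that measure. Cancelling the strictly positive factor $\exp\{-\tr(Y_{11}C^\top C)/2\}$ shows that the complex measure $E\{e^{\mathrm i\tr(T^\top B)}1(Y\in\cdot)\}$ is the same under $\Pi$ and $\Pi'$. Taking its marginal in $Y_{22}$ and varying $T$ proves the first claim.

It follows that the laws of $B$ and of each $v^\top\Delta v$ agree. Applying this to all rational $v$ gives the second claim. \qed

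\subsection{A conditioning lemma}

Call a Euclidean-valued function $Y$ of the random effects \emph{matched at level $k$} if $(Y,V^\top\Delta V)$ has the same law under $\Pi$ and $\Pi'$ for all $V\in\R^{p\times k}$. Level zero means that $Y$ has the same law under both. Lemma~\ref{lem:red} says that $B$ is matched at level $m-2r-1$.

\begin{lemma}\label{lem:cond}
Suppose $Y$ is matched at level $k$.
\begin{enumerate}
\item[(a)] For almost every value of $Y$, the two conditional laws of $\Delta$ given $Y$ are $k$-equivalent.
\item[(b)] If $k\ge2$ and $v=v(Y)\in\R^p$ is measurable, then $(Y,\Delta v)$ is matched at level $k-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Outside a single null set, the conditional laws of $V^\top\Delta V$ agree for all rational $V$. They are weakly continuous in $V$, which gives (a). For (b), condition on $Y$ and fix $V\in\R^{p\times(k-2)}$. A linear functional of $(\Delta v,V^\top\Delta V)$ has the form $w^\top\Delta v+\tr(AV^\top\Delta V)$, which is a function of $(v,w,V)^\top\Delta(v,w,V)$. By (a) and the Cram\'er--Wold theorem, the two conditional laws of $(\Delta v,V^\top\Delta V)$ agree. Now integrate over $Y$.
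\end{proof}

\subsection{Proof of Proposition~\ref{prop:w}}

Let $k=m-2r-1$. By Lemmas~\ref{lem:red} and~\ref{lem:cond}(a), we may condition on $B$. Thus $\Gamma$ is fixed, and we have two $k$-equivalent laws on $\{I\preceq\Delta\preceq\kappa I\}$.

Call a function of $\Delta$ \emph{elementary} if it has the form
\[
\int_{\R^p}\exp\{-\pi u\,z^\top(\Delta-\zeta I)z+2\pi w^\top z\}\,dz,
\]
where $u,\zeta\in\mathbb C$, $w\in\mathbb C^p$, and $\operatorname{Re}\{u(x-\zeta)\}>0$ for all $x\in[1,\kappa]$. The integrand has an integrable bound that is uniform in $\Delta$, and it depends on $\Delta$ only through $z^\top\Delta z$. By Fubini's theorem, any product of at most $k$ elementary functions has the same expectation under the two laws.

First take $u=1$ and $\zeta=0$, which gives $(\det\Delta)^{-1/2}\exp(\pi w^\top\Delta^{-1}w)$. For $a,\gamma\in\R^p$, multiply two such functions, with $w=c(a+\gamma)$ and $w=\mathrm ic(a-\gamma)$, where $c^2=\mathrm i/(4\pi)$. The product is $(\det\Delta)^{-1}\exp(\mathrm ia^\top\Delta^{-1}\gamma)$. Doing this for each column of $\Gamma$ shows that, for every $A\in\R^{p\times d}$,
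\begin{equation}\label{eq:el}
(\det\Delta)^{-d}\exp\{\mathrm i\tr(A^\top\Delta^{-1}\Gamma)\}
\end{equation}
is a product of $2d$ elementary functions.

Next write $H(x)=x^{2d}H_1(x)$, where $\deg H_1\le k-2d$. No root $\zeta$ of $H_1$ lies in $[1,\kappa]$. The segment $[1,\kappa]-\zeta$ can therefore be strictly separated from zero in the complex plane, so an admissible $u_\zeta$ exists. With $w=0$, the corresponding elementary function is the product of $\{u_\zeta(x-\zeta)\}^{-1/2}$ over the eigenvalues $x$ of $\Delta$, using the principal branch. Let $\psi(x)=\prod_\zeta\{u_\zeta(x-\zeta)\}^{-1/2}$, counting roots with multiplicity. On $[1,\kappa]$, the function $\psi H_1^{1/2}$ is continuous and has a constant nonzero square, so it is constant. Hence $\{\det H_1(\Delta)\}^{-1/2}$ is a constant multiple of a product of $\deg H_1$ elementary functions.

Multiplying by \eqref{eq:el}, we find that $\{\det H(\Delta)\}^{-1/2}\exp\{\mathrm i\tr(A^\top\Delta^{-1}\Gamma)\}$ has the same expectation under the two laws, for every $A$. By uniqueness of Fourier transforms, the two weighted laws of $\Delta^{-1}\Gamma$ agree. Taking column spaces and integrating over $B$ completes the proof. \qed

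\subsection{Proof of Theorem~\ref{thm:tv}(a)}

Let $L=m-2r-2d\ge1$ and $\eta=2(1+m\sqrt\kappa)^{2d-1}\rho^L$. We may assume $p\eta<1$. Let $A$ be the Taylor polynomial of degree $2d-1$ of $1/T_L$ at zero, and put $H=1-AT_L$. Then $x^{2d}$ divides $H$, and $\deg H\le L+2d-1=m-2r-1$.

Since $1/T_L(x)=\prod_l(1-x/x_l)^{-1}$, its $j$th Taylor coefficient lies between zero and $(\sum_lx_l^{-1})^j$. By \eqref{eq:cheb}, on $[1,\kappa]$ we have
\[
|H-1|\le2\rho^L\sum_{j=0}^{2d-1}(L\sqrt\kappa)^j\le\eta<1 .
\]
Proposition~\ref{prop:w} therefore applies, with a weight between $(1+\eta)^{-p/2}$ and $(1-\eta)^{-p/2}$ under both populations. For every Borel set $\mathcal A$, it gives
\[
Q'(\mathcal A)\ge\Big(\frac{1-\eta}{1+\eta}\Big)^{p/2}Q(\mathcal A)\ge(1-\eta)^pQ(\mathcal A)\ge Q(\mathcal A)-p\eta .
\]
Hence $\mathrm{TV}(Q,Q')\le p\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:w}(a)}

Let $L=\lfloor(m-2r-1)/(2d)\rfloor$. Starting from $B$ and applying Lemma~\ref{lem:cond}(b) $dL$ times, one column at a time, shows that $(\Gamma,\Delta\Gamma,\ldots,\Delta^L\Gamma)$ has the same law under $\Pi$ and $\Pi'$. Since $\{1-T_{L+1}(x)\}/x$ is a polynomial of degree $L$, the same is true of
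\[
\widetilde S=\big[\{I-T_{L+1}(\Delta)\}\Delta^{-1}\Gamma\big].
\]
By \eqref{eq:cheb}, each unit vector $v\in S$ is within $2\rho^{L+1}$ of $\{I-T_{L+1}(\Delta)\}v\in\widetilde S$. As $\dim\widetilde S\le\dim S\le d$,
\[
\|P_S-P_{\widetilde S}\|_F^2\le2\{\dim S-\tr(P_SP_{\widetilde S})\}=2\|(I-P_{\widetilde S})P_S\|_F^2\le8d\rho^{2L+2}.
\]
This holds under both populations. The triangle inequality gives $\mathrm W(Q,Q')\le4\sqrt{2d}\,\rho^{L+1}$, and $L+1\ge(m-2r)/(2d)$. \qed

\subsection{Proofs of Theorems~\ref{thm:tv}(b) and~\ref{thm:w}(b)}

Both bounds come from one construction. We build a signed mixing measure that has no effect on the law of the data, and take its positive and negative parts as the two populations. We write $\|\tau\|=\int d|\tau|$ for a signed measure $\tau$, and use $\lambda_j$ and $\ell_j$ from \eqref{eq:lag}.

\paragraph{Step 1: a family of populations.}
Let $s=2d(D+1)+2DM$. Then $d+2s\le4D(M+2d)\le p$. Let $\mathcal U$ be the set of vectors $u=(u_0,\ldots,u_D)$ of nonnegative integers with sum $DM$. Let $G=(G_0,\ldots,G_D)$ be symmetric $2d\times2d$ matrices with $0\prec G_j\prec I/(D+1)$.

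Given $(u,G)$, let $\Sigma^\circ$ be the $s\times s$ block diagonal matrix with blocks $\lambda_jI_{2d+2u_j}$. Let $U^\circ$ be the $s\times2d$ matrix whose $j$th block of rows is $G_j^{1/2}$ followed by $2u_j$ zero rows. Draw $O$ from Haar measure on the orthogonal group of order $s$, and set $\Sigma=O\Sigma^\circ O^\top$ and $U=OU^\circ$. Write $U=(U_1,U_2)$, with $d$ columns in each part. Define
\[
\mu=0,\qquad
B=\begin{pmatrix}I_d\\U_1\\U_2\\0\end{pmatrix}(I_d,\,0_{d\times(r-d)}),\qquad
\Delta=\operatorname{diag}(I_d,I_s,\Sigma,I_{p-d-2s}).
\]
Each probability law on $(u,G)$ thus defines a population satisfying Condition~\ref{c2}. The central subspace is the graph $\{(v,Yv):v\in\R^d\}$ of the matrix $Y$ with row blocks $Y_1=U_1$, $Y_2=\Sigma^{-1}U_2$ and $0$. Put
\[
\Omega=\begin{pmatrix}0&I_d\\I_d&0\end{pmatrix},\qquad
t=\sum_{j=0}^D\lambda_j^{-1}\tr(G_j\Omega)=2\tr(Y_1^\top Y_2).
\]
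So $t$ is both a nonconstant linear function of $G$ and a function of $S$.

Since $U^\top U=\sum_jG_j\preceq I$, both $Y_1$ and $Y_2$ have operator norm at most one. For two subspaces $S,S'$ in this family,
\[
Y-Y'=(-Y',\,I)\,(P_S-P_{S'})\begin{pmatrix}I_d\\Y\end{pmatrix},
\]
so $\|Y-Y'\|_F\le3\|P_S-P_{S'}\|_F$. It follows that
\begin{equation}\label{eq:lip}
|t-t'|\le2\sqrt{2d}\,\|Y-Y'\|_F\le9\sqrt d\,\|P_S-P_{S'}\|_F .
\end{equation}

\paragraph{Step 2: the law of the data.}
Let $\mathcal E$ be the $s\times m$ matrix of errors in the third block of coordinates. Given $(\Sigma,U)$, its columns are independent $N_s(0,\Sigma)$. For any design, the data are a fixed function of $(U,\mathcal E)$ and of independent standard normal variables. The law of $(U,\mathcal E)$ is invariant under left multiplication by orthogonal matrices, and is therefore determined by the law of its Gram matrix. The latter is determined by the moment generating function
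\[
E\exp\big\{\tr(R_0U^\top U)+\sqrt2\tr(C^\top U^\top\mathcal E)-\tfrac12\tr(A\mathcal E^\top\mathcal E)\big\},
\]
where $R_0$ and $A$ are real symmetric, $C\in\R^{2d\times m}$, and $\|A\|_{\mathrm{op}}<1/\kappa$.

Rotating the columns of $\mathcal E$, we may take $A=\operatorname{diag}(\alpha_1,\ldots,\alpha_m)$. Let $c_1,\ldots,c_m$ be the columns of $C$ after this rotation. Given $(\Sigma,U)$, the $l$th column of $\mathcal E$ contributes the factor
\[
\det(I+\alpha_l\Sigma)^{-1/2}\exp\{c_l^\top U^\top\Sigma(I+\alpha_l\Sigma)^{-1}Uc_l\}.
\]
Hence the moment generating function given $(u,G)$ equals
\begin{equation}\label{eq:Phi}
\Phi(u,G)=\prod_{j=0}^Dq(\lambda_j)^{-d-u_j}\exp\big[\tr\{G_jR(\lambda_j)\}\big],
\end{equation}
where
\[
q(x)=\prod_{l=1}^m(1+\alpha_lx),\qquad
R(x)=R_0+\sum_{l=1}^m\frac{x}{1+\alpha_lx}\,c_lc_l^\top .
\]
Two laws on $(u,G)$ thus give equivalent populations if they give every such $\Phi$ the same integral.

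\paragraph{Step 3: a signed measure.}
Let $\nu$ be the law of $u$ when $u_1,\ldots,u_D$ are independent and uniform on $\{1,\ldots,M\}$ and $u_0=DM+1-\sum_{j\ge1}u_j$. Let $\nu_j$ be the law of $u-e_j$, where $e_j$ is the $j$th coordinate vector, for $j=0,\ldots,D$. Each $\nu_j$ is supported on $\mathcal U$. Points of $\mathcal U$ are determined by their last $D$ coordinates, so $\|\nu_j-\nu_0\|\le2/M$.

Fix a smooth probability density with compact support in the set of symmetric $2d\times2d$ matrices between $0$ and $I$ strictly. Let $g$ be the density of $G$ when the matrices $(D+1)G_j$ are independent with this density. Let $\partial_j$ be the symmetric matrix of operators with entries $\frac12(1+\delta_{ab})\,\partial/\partial(G_j)_{ab}$, so that
\[
\det(\partial_j)\exp\{\tr(G_jK)\}=\det(K)\exp\{\tr(G_jK)\}
\]
for every complex symmetric $K$. By scaling, $\int|\det(\partial_j)g|\,dG\le(C_dD)^{2d}$, where $C_d$ depends only on $d$.

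For $\omega>0$, define the real signed measure
\[
\tau(du,dG)=\sum_{j=0}^D\ell_j\,\nu_j(du)\,\big\{g(G)-(\lambda_j/\omega)^{2d}\det(\partial_j)g(G)\big\}\,dG .
\]
Derivatives of $g$ integrate to zero, and $\sum_j\ell_j\nu_j=\nu_0+\sum_j\ell_j(\nu_j-\nu_0)$. Therefore \eqref{eq:lag} gives
\begin{equation}\label{eq:norm}
\int d\tau=1,\qquad
\|\tau\|\le1+\rho^{-D}\Big\{\frac2M+\Big(\frac{C_d\kappa D}\omega\Big)^{2d}\Big\}.
\end{equation}

We claim that, for every $\Phi$ of the form \eqref{eq:Phi},
\begin{equation}\label{eq:kill}
\int\Phi\,e^{-\mathrm i\omega t}\,d\tau=0 .
\end{equation}
Replacing $u$ by $u-e_j$ in \eqref{eq:Phi} multiplies $\Phi$ by $q(\lambda_j)$. Also, $\Phi e^{-\mathrm i\omega t}$ depends on $G_j$ through the factor $\exp[\tr\{G_j(R(\lambda_j)-\mathrm i\omega\Omega/\lambda_j)\}]$. Integration by parts therefore turns $\lambda_j^{2d}\det(\partial_j)$ into multiplication by $\det\{\mathrm i\omega\Omega-\lambda_jR(\lambda_j)\}$. The left side of \eqref{eq:kill} thus equals
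\[
\Big\{\int\Phi\,e^{-\mathrm i\omega t}g\,d\nu\,dG\Big\}\sum_{j=0}^D\ell_jh(\lambda_j),
\qquad
h(x)=q(x)\big[1-\omega^{-2d}\det\{\mathrm i\omega\Omega-xR(x)\}\big].
\]

We check that $h$ is a polynomial of degree at most $D$. Each $c_lc_l^\top$ has rank at most one, so the determinant is affine in each of the quantities $x^2/(1+\alpha_lx)$. It is a sum of terms, each a product of $b$ distinct such quantities and a polynomial of degree at most $2d-b$ arising from $\mathrm i\omega\Omega-xR_0$. After multiplication by $q$, such a term is a polynomial of degree at most $2b+(m-b)+(2d-b)=D$. Moreover $\det(\mathrm i\omega\Omega)=\omega^{2d}$, so $h(0)=0$. Now \eqref{eq:lag} proves \eqref{eq:kill}.

\paragraph{Step 4: two equivalent populations.}
For $\theta\in[0,2\pi]$, let $\sigma_\theta=\cos(\omega t-\theta)\,\tau$. This measure is nonzero, because $\tau$ is nonzero and absolutely continuous in $G$. Since $\Phi$ and $\tau$ are real, \eqref{eq:kill} gives $\int\Phi\,d\sigma_\theta=0$. The case $\Phi=1$ shows that $\sigma_\theta$ has total mass zero. Its positive and negative parts, multiplied by $2/\|\sigma_\theta\|$, are therefore probability laws. By Step 2 they define equivalent populations. Their subspace laws $Q_+$ and $Q_-$ satisfy
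\begin{equation}\label{eq:diff}
\int\varphi(t)\,d(Q_+-Q_-)=\frac2{\|\sigma_\theta\|}\int\varphi(t)\cos(\omega t-\theta)\,d\tau
\end{equation}
for every bounded measurable $\varphi$.

Using $\int d\tau=1$, the averages over $\theta$ of
\[
\|\sigma_\theta\|,\qquad\int|\cos(\omega t-\theta)|\,d\tau,\qquad\int\cos^2(\omega t-\theta)\,d\tau
\]
are $2\|\tau\|/\pi$, $2/\pi$ and $1/2$, respectively. Hence for some $\theta$ the ratio of the second quantity to the first is at least $1/\|\tau\|$. Taking $\varphi(t)=\operatorname{sign}\cos(\omega t-\theta)$ in \eqref{eq:diff} gives $\mathrm{TV}(Q_+,Q_-)\ge1/\|\tau\|$. Letting $\omega\to\infty$ in \eqref{eq:norm}, we obtain $\dTV\ge(1+2\rho^{-D}/M)^{-1}$. This is Theorem~\ref{thm:tv}(b).

Likewise, for some $\theta$ the ratio of the third quantity to the first is at least $\pi/(4\|\tau\|)$. Taking $\varphi(t)=\cos(\omega t-\theta)$ in \eqref{eq:diff} and using \eqref{eq:lip} gives
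\[
\mathrm W(Q_+,Q_-)\ge\frac1{9\sqrt d\,\omega\|\tau\|}.
\]
The construction remains valid with $M$ replaced by any smaller positive integer. Use $M'=\min(M,\lfloor\rho^{-D}\rfloor)$ and $\omega=C_d\kappa D\,(M')^{1/(2d)}$. Then \eqref{eq:norm} gives $\|\tau\|\le4\rho^{-D}/M'$, and so
\[
\dW\ge\frac{\rho^D(M')^{1-1/(2d)}}{36\sqrt d\,C_d\kappa D}.
\]
Since $M'\ge\min(M,\rho^{-D})/2$, this proves Theorem~\ref{thm:w}(b). The last statement of that theorem follows by taking $p$ so large that $M\ge\rho^{-D}$. \qed

\subsection{Proof of Corollary~\ref{cor:cut}}

The bound in Theorem~\ref{thm:tv}(a) is decreasing in $m$ once $m$ exceeds a constant. At $m=(\log p+2d\log\log p)/\log(1/\rho)$ it is $O(1/\log p)$, which gives the first limit. In the second case, $D=O(\log p)$, so $M\ge cp/\log p$ for some $c>0$ and all large $p$. Also $\rho^D\ge\rho^{2d}(\log p)^{2d}/p$. Hence $M\rho^D\to\infty$, and Theorem~\ref{thm:tv}(b) applies. \qed

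\subsection{Proof of Theorem~\ref{thm:exact}}

Proposition~\ref{prop:w} with $H(x)=x^{2d}$ shows that the measure $E\{1(S\in\cdot)(\det\Delta)^{-d}\}$ is the same under $\Pi$ and $\Pi'$. The weight is strictly positive, so this measure has the same null sets as $Q$ and as $Q'$. This proves (a). Under the hypothesis of (b), the measure is a constant multiple of both $Q$ and $Q'$, so $Q=Q'$.

For (c), we adapt a covering argument from almost sure embedding theorems \citep{alberti,bgs}. Let $\mathcal A$ be the Borel set in the statement. By (a), $Q'(\mathcal A)=1$. Let $z_1,\ldots,z_J$ be standard normal vectors in $\R^p$, independent of each other and of the random effects, and put $a_l=\Delta(I-P_{[B]})z_l$. Write $z$ and $a$ for these two collections. Conditioning on $z$ and applying Lemma~\ref{lem:cond}(b) $J$ times shows that $(B,z,a)$ has the same law under $\Pi$ and $\Pi'$. Since $\Delta$ maps $[B]^\perp$ onto $S^\perp$, the $a_l$ are, given $(B,\Delta)$, independent nondegenerate Gaussian vectors in $S^\perp$.

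We claim that, almost surely, no $S'\in\mathcal A$ with $S'\ne S$ and $\dim S'=\dim S$ is orthogonal to all the $a_l$. Fix $(B,\Delta)$. Each such $S'$ belongs, for all large integers $N$, to
\[
\mathcal A_N=\{S'\in\mathcal A:\|(I-P_S)P_{S'}\|_{\mathrm{op}}\ge1/N\}.
\]
Cover $\mathcal A_N$ by balls with centres $S_b\in\mathcal A_N$ and radii $\epsilon_b$, with $\sum_b\epsilon_b^J$ arbitrarily small. Choose unit vectors $v_b\in S_b$ with $\|(I-P_S)v_b\|\ge1/N$. Suppose that $\max_l\|a_l\|\le N$ and that some $S'$ in the $b$th ball is orthogonal to all the $a_l$. Then
\[
|a_l^\top v_b|=|a_l^\top(P_{S_b}-P_{S'})v_b|\le N\epsilon_b,\qquad l=1,\ldots,J .
\]
The variables $a_l^\top v_b$ are independent normals with standard deviation at least $c/N$, where $c>0$ does not depend on $b$. These inequalities therefore have probability at most $(N^2\epsilon_b/c)^J$. Summing over $b$, shrinking the cover and taking a union over $N$ proves the claim for fixed $(B,\Delta)$. The exceptional set of $(B,\Delta,z)$ is a projection of a Borel set, hence universally measurable, and Fubini's theorem completes the proof of the claim.

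Finally, couple the two populations so that they share $(B,z,a)$. Their central subspaces both lie in $\mathcal A$, have dimension $\rank B$, and are orthogonal to all the $a_l$. By the claim they are equal almost surely. \qed

\subsection{Proof of Corollary~\ref{cor:pred}}

The set of laws on $\Xi$ is compact and metrizable in the weak topology. The mixture log-density of a cluster $X$ is continuous in the mixing law, and its absolute value is at most $C(1+\|X\|_F^2)$, with $C$ depending only on $\Xi$ and the design. By the uniform strong law of large numbers, almost surely every limit point $\Pi'$ of $\widehat\Pi_n$ maximizes the expected log-likelihood. By the information inequality, such a $\Pi'$ is equivalent to $\Pi$ for all $m_1+m$ observations. It suffices to prove both bounds along a subsequence with $\widehat\Pi_n\to\Pi'$.

Since $S$ is continuous on $\Xi$, we have $\mathrm W(\widehat Q_n,Q')\to0$. Theorem~\ref{thm:w}(a) gives the first bound.

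For the second, note that $Z$ has the same law under $\Pi$ and $\Pi'$. For almost every $Z$, so do the last $m$ observations given $Z$. The two posterior laws of the random effects given $Z$ are therefore equivalent for the last $m$ observations, and the posterior under $\Pi$ satisfies Condition~\ref{c2}. The loss is 1-Lipschitz in $S$, so Theorem~\ref{thm:w}(a) yields
\[
\sup_a|\mathcal R(\Pi,a)-\mathcal R(\Pi',a)|\le\epsilon_m .
\]
Let $\phi_\xi$ be the density of $Z$ given $\xi=(\mu,B,\Delta)$. Then
\[
\sup_a|\mathcal R(\widehat\Pi_n,a)-\mathcal R(\Pi',a)|
\le\int\sup_{S'\in\Gr(p,d)}\Big|\int\|P_{S'}-P_S\|_F\,\phi_\xi(z)\,(\widehat\Pi_n-\Pi')(d\xi)\Big|\,dz .
\]
For each $z$, the integrand tends to zero, by weak convergence and equicontinuity in $S'$ on the compact set $\Gr(p,d)$. It is bounded by $2\sqrt{2d}\sup_{\xi\in\Xi}\phi_\xi(z)$, which is integrable. Hence $\sup_a|\mathcal R(\widehat\Pi_n,a)-\mathcal R(\Pi,a)|\le\epsilon_m+o(1)$. As $\widehat a_n$ minimizes $\mathcal R(\widehat\Pi_n,\cdot)$, the second bound follows. \qed

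\end{document}
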